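# Polynomial Constraints of Bounded Degree in Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal Bayesian network with hidden variables imposes polynomial equality constraints on its observational and interventional distributions. We determine what the constraints of bounded degree express when the domains of an arbitrary set $L$ of observed variables grow. On strictly positive distributions, they are equivalent to the constraints obtained by c-component decomposition under one restriction: a variable in $L$ may be summed out only if none of its children has been divided out. This holds for every semi-Markovian network and every set of interventions, provided that the hidden domains are large and that each variable in $L$ has many states not used as treatment values. For observational data and randomized experiments on variables outside $L$, with unrestricted hidden domains, we give a necessary and sufficient graphical condition for these constraints to imply all the others on positive distributions. In that setting, the degree needed is either bounded or linear in the domain size of any one untreated variable.

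## 1 Introduction

A causal Bayesian network (BN) describes a system both when it is passively observed and when some of its variables are set by intervention [Pearl, 2000]. The network can be checked against data through the constraints that it places on the resulting distributions. For discrete variables the equality constraints are polynomials, and in principle they can be computed by implicitization [Geiger and Meek, 1998].

[Kang and Tian, 2007] applied implicitization to sets of interventional distributions. They identified two obstacles: the computation quickly becomes infeasible, and the structure of its output is hard to understand. The degree of the constraints bears on both. It also has a statistical meaning, because the mean of a statistic based on $k$ observations is a polynomial of degree at most $k$ (see [McCormack, 2025]).

Without hidden variables, quadratic constraints suffice to describe the positive distributions of a model [Garcia *et al.*, 2005, Duarte and Solus, 2020]. Hidden variables bring non-independence constraints [Robins, 1986, Verma and Pearl, 1990]. [Tian and Pearl, 2002] derive these by alternately summing out variables and dividing out factors, which leads to the nested Markov model [Richardson *et al.*, 2023]. [Evans, 2018] proved that this procedure is complete for the observational distribution when the hidden domains are unrestricted. Clearing denominators turns its output into polynomials whose degree can grow with the domains. Completeness does not tell us whether other polynomials of small degree would do as well.

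Such questions have been studied for other models. Hierarchical log-linear models have generators of bounded degree when the growing variables are pairwise non-adjacent [Hillar and Sullivant, 2012], but not in general [De Loera and Onn, 2006]. Tensors of bounded border rank are defined in bounded degree [Draisma and Kuttler, 2014]. We know of no published counterpart for causal BNs with hidden variables, in which binary treatments commonly appear next to covariates and mediators with very many states.

In this paper, we let the domains of an arbitrary set $L$ of observed variables grow, and we ask two questions about strictly positive distributions.

(i) *What do the constraints of bounded degree express?*

(ii) *When do they imply all the equality constraints?*

To answer (i), we add one rule to the procedure of Tian and Pearl and prove that the restricted procedure is sound and complete for bounded degree (Theorem 1). Completeness up to degree $k$ requires more than $k$ states for each hidden variable, and $2k$ states that are not treatment values for each variable in $L$. The graph and the other domains are arbitrary.

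To answer (ii), we give a graphical condition for observational data and randomized experiments (Theorem 2). When the hidden domains are unrestricted and $L$ contains no treatment, it decides whether the degree stays bounded. For observational data, it determines the degree for all domain sizes, up to a polynomial that depends only on the number of variables (Theorem 3).

## 2 Preliminaries and Problem Statement

### 2.1 Causal Bayesian Networks and Interventions

We consider *semi-Markovian* networks. The graph $G$ is a directed acyclic graph on observed variables $V_1,\ldots,V_n$ and hidden variables $U_1,\ldots,U_{n'}$, and the hidden variables have no parents. We identify the observed variables with $V=\{1,\ldots,n\}$, numbered so that parents precede children, and write $[j]=\{1,\ldots,j\}$.

All domains are finite. Variable $v$ has domain $Dm(v)=\{1,\ldots,d_v\}$ with $d_v\ge2$. For $S\subseteq V$, let $Dm(S)$ be the product of the domains and $d_S$ its size. Let $pa(v)$ be the set of observed parents of $v$, and let $S^+$ be $S$ together with the observed parents of its members. A *sink* of $S$ is a member with no child in $S$.

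An intervention $t$ fixes the values of a set $T\subseteq V$. For $x\in Dm(V)$ consistent with $t$, it induces

$$P_t(x)=\sum_u\ \prod_{v\notin T}q_v(x_v\mid x_{pa(v)},u^v)\prod_j r_j(u_j), \tag{1}$$

where $u^v$ lists the values of the hidden parents of $v$. The case $T=\emptyset$ gives the observational distribution. A *signed model* is a choice of real parameters in which each $q_v(\cdot\mid x_{pa(v)},u^v)$ and each $r_j$ sums to one.

Let $\boldsymbol P_{intv}$ be any set of interventional distributions. A *positive family* assigns a strictly positive probability distribution on $Dm(V\setminus T)$ to each of its interventions. A state of $v$ is *spare* if none of these interventions sets $v$ to it.

### 2.2 C-components

Two observed variables are *linked* if they have a common hidden parent. The *c-components* of $S$ are its connected components under the links between its members. We call $S$ *connected* if it has exactly one.

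Let $Q[S](x)$ be the right side of (1) with $T=V\setminus S$. It depends only on $x_{S^+}$, and it satisfies [Tian and Pearl, 2002]

$$Q[S]=\prod_C Q[C],\qquad\qquad \sum_{x_v}Q[S]=Q[S\setminus v], \tag{2}$$

where $C$ ranges over the c-components of $S$ and $v$ is any sink of $S$.

### 2.3 Problem

Introduce an indeterminate $p^t_x$, called a *cell*, for each probability in $\boldsymbol P_{intv}$. Substituting (1) for the cells defines a ring homomorphism $\Psi$. Its kernel $\ker(\Psi)$ consists of the polynomials that vanish on all signed models, or equivalently on all models with positive parameters.

Let $I_\infty$ be the intersection of these kernels over all sizes of the hidden domains. It contains the constraints that hold when the hidden domains are unrestricted. Let $\delta$ be the least $k$ such that every positive family satisfying the members of $I_\infty$ of degree at most $k$ satisfies all of $I_\infty$.

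Our goal is to describe the positive solutions of the low-degree part of $\ker(\Psi)$ and to determine how $\delta$ depends on $d_1,\ldots,d_n$.

## 3 Constraints of Bounded Degree

```
(a)  V1 → V2 → V3 → V4 → V5,    V2 ← U1 → V5

(b)  the network (a), with      V3 ← U2 → V4
```
Figure 1: Two causal BNs.

Consider the observational distribution in Figure 1(a). By (2), the sum of $Q[\{2,5\}]$ over $x_2$ does not depend on $x_1$. If we compute $Q[\{2,5\}]$ by dividing $P$ by all its other factors, then each term of this sum has its own denominator $P(x_3\mid x_2)$, and the degree grows with $d_2$.

We can instead divide by $P(x_1)P(x_4\mid x_3)$ and sum over both $x_3$ and $x_2$. This shows that

$$\sum_{x_3}\frac{P(x_1,x_3,x_4,x_5)}{P(x_1)\,P(x_4\mid x_3)}\quad\text{does not depend on }x_1. \tag{3}$$

For binary $V_3$, this is a constraint of degree four, whatever $d_2$ may be. We will show that every constraint of bounded degree follows from rearrangements of this kind.

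### 3.1 Derivations

**Definition 1** Let $L\subseteq V$. An *$L$-derivation* from an intervention $t$ of $\boldsymbol P_{intv}$ starts with $S=V\setminus T$ and takes zero or more steps of two kinds.

- A *division step* removes a c-component of $S$.
- A *sum step* removes a sink $v$ of $S$. If $v\in L$, then $v$ must be *clean*, which means that none of its children has been removed by a division step.

A set is *$L$-derivable* if some $L$-derivation ends in it.

**Definition 2** Given positive functions $\theta_C(x_{C^+})$ for the connected sets $C$, let $\Theta[S]$ be the product of $\theta_C$ over the c-components of $S$. We call $\theta$ a *witness* for a positive family $P$ if, for every $t$ and every $x$ consistent with $t$,

$$P_t(x)=\Theta[V\setminus T](x), \tag{4}$$

and every sum step $S\to S\setminus v$ of every $L$-derivation from $t$ satisfies

$$\sum_{x_v}\Theta[S](x)=\Theta[S\setminus v](x). \tag{5}$$

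Let $\mathcal N_L$ be the set of positive families that have a witness.

The sets $\mathcal N_L$ increase with $L$. By (2), each contains all the families induced by positive parameters. For the observational distribution alone, the two extreme cases are known models: $\mathcal N_\emptyset$ is the positive part of the nested Markov model, and $\mathcal N_V$ is that of the ordinary Markov model [Richardson, 2009]. Our proofs do not use these identifications.

Put

$$\kappa_L=(n+1)\,3^n\prod_{v\notin L}d_v. \tag{6}$$

This number does not involve the domains in $L$.

**Theorem 1** *Let $G$ be semi-Markovian, let $\boldsymbol P_{intv}$ be any set of interventional distributions, and let $L\subseteq V$.*

*(i) $\mathcal N_L$ is the set of positive families that satisfy an explicit finite list of polynomials in $I_\infty$, each of degree at most $\kappa_L$.*

*(ii) Let $k\ge1$. Suppose that every hidden variable has more than $k$ states and every variable in $L$ has at least $2k$ spare states. Then every polynomial of degree at most $k$ in $\ker(\Psi)$ vanishes on $\mathcal N_L$.*

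*Hence, if the hypotheses of (ii) hold with $k\ge\kappa_L$, the positive families that satisfy all constraints of degree at most $k$ are exactly those in $\mathcal N_L$.*

Taking $L=\emptyset$ shows that $\mathcal N_\emptyset$ is the set of positive solutions of $I_\infty$. For the observational distribution, this special case is the theorem of [Evans, 2018].

### 3.2 Listing the Constraints

The usual formula for the factor of a c-component sums over variables that may no longer be clean. The following lemma lets us do those sums at the beginning.

**Lemma 1** *Take an $L$-derivation ending in $S$, and let $0\le j\le n$. First sum out the vertices above $j$ in decreasing order, and then follow the given derivation, intersecting each of its sets with $[j]$. This gives an $L$-derivation ending in $S\cap[j]$. Every vertex that it divides out was divided out originally.*

*Proof.* The initial steps remove sinks, and no division precedes them. A sink of a set is a sink of every subset containing it. Division by $E$ becomes division by the c-components of $E\cap[j]$. Since no new vertex is divided out, each remaining sum step is allowed. ∎

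The procedure in Figure 2 follows all these truncations at once.

> **procedure Formula**
>
> INPUT: an $L$-derivation from $t$
>
> OUTPUT: rational functions $R_0(x),\ldots,R_n(x)$ of the cells, for each $x$ consistent with $t$
>
> **Initialization:** $R_j(x)$ is the sum of the cells $p^t_{x'}$ with $x'_{[j]}=x_{[j]}$.
>
> For each step, update as follows. The right sides use the values from before the step.
>
> **Sum step at $v$:** for $j\ge v$, set $R_j(x)\leftarrow\sum_{x_v}R_j(x)$.
>
> **Division by $E$:** let $\bar x$ be $x$ with its coordinates outside $E^+\cup T$ set to 1. For all $j$, set
> $$R_j(x)\leftarrow R_j(x)\prod_{i\in E\cap[j]}\frac{R_{i-1}(\bar x)}{R_i(\bar x)}.$$

Figure 2: A procedure for the formulas attached to a derivation.

**Proposition 1** *For an $L$-derivation ending in $S$, each $R_j(x)$ is a ratio of nonzero polynomials with nonnegative coefficients and degree at most $3^n\prod_{v\notin L}d_v$. It involves only marginals on $[j]$. At any $P\in\mathcal N_L$, with any witness, its value is $\Theta[S\cap[j]](x)$.*

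*Proof.* We maintain the property that the denominators do not depend on $x_v$ for any clean $v$ in the current set. Initially they equal 1.

A sum step at $v\in L$ therefore adds fractions with a common denominator and preserves the degree bound. A sum step at $v\notin L$ multiplies $d_v$ denominators, and so multiplies the bound by $d_v$. Division by $E$ multiplies the bound by $1+2|E|\le3^{|E|}$. A vertex that is still present and clean after this division lies outside $E^+\cup T$, so $\bar x$ does not depend on it. This proves the first statement. The second holds because the update of $R_j$ uses only $R_0,\ldots,R_j$.

The last statement holds initially and is preserved by sum steps, by (4), (5) and Lemma 1. Suppose that $E$ is divided out of the current set $S$. For $i\in E$,

$$\frac{\Theta[S\cap[i]]}{\Theta[S\cap[i-1]]}=\frac{\Theta[E\cap[i]]}{\Theta[E\cap[i-1]]},$$

and this ratio has the same value at $x$ and $\bar x$. The product in Figure 2 therefore telescopes to $1/\Theta[E\cap[j]](x)$, as required. ∎

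*Proof of Theorem 1(i).* Write $R^\alpha$ for the function $R_n$ of a derivation $\alpha$. For each connected $C$ and each $w\in Dm(C^+)$, choose, if possible, an $L$-derivation $\alpha$ ending in $C$ and a point $x'$ that extends $w$ and is consistent with the intervention of $\alpha$. Put $\hat\theta_C(w)=R^\alpha(x')$. If there is no such choice, put $\hat\theta_C(w)=1$.

For every $L$-derivation $\alpha$ and every $x$ consistent with its intervention, list the equation

$$R^\alpha(x)=\prod_C\hat\theta_C(x_{C^+}), \tag{7}$$

where $C$ ranges over the c-components of the final set of $\alpha$. After clearing denominators, (7) has degree at most $\kappa_L$.

By Proposition 1 these equations hold on $\mathcal N_L$. In particular they hold for all positive parameters, so they belong to $I_\infty$. Conversely, if a positive family satisfies them, then $\hat\theta$ is a witness. The derivations without steps give (4), and the update at a sum step gives (5). ∎

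### 3.3 Completeness

To prove part (ii), we give each $v\in L$ an extra state $*$. This state stands for a collection of new states that the children of $v$ can tell apart. When only $*$ is recorded, $v$ thus acts as a hidden common cause of its children.

Let $Dm^*(v)=Dm(v)\cup\{*\}$ for $v\in L$, and let $Dm^*(v)=Dm(v)$ otherwise. For $x\in Dm^*(V)$, two vertices are *$x$-linked* if they are linked, or if one is a parent of the other and has value $*$. This defines *$x$-components* and *$x$-connected* sets. The $x$-components of $S$ do not depend on the values of the sinks of $S$.

A *formal system* is a collection of real functions $F[S]$ on $Dm^*(V)$, for $S\subseteq V$, with $F[\emptyset]=1$ and the following properties.

- **(F1)** $F[S](x)$ depends only on $x_{S^+}$.
- **(F2)** $F[S](x)$ is the product of $F[K](x)$ over the $x$-components $K$ of $S$.
- **(F3)** $\sum_{x_v\in Dm^*(v)}F[S]=F[S\setminus v]$ for every sink $v$ of $S$.

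The first lemma says that $*$ can absorb the failure of all the forbidden sum steps while having probability zero in every experiment.

**Lemma 2** *For every $P\in\mathcal N_L$ there is a formal system such that, for each $t$ and each $x\in Dm^*(V)$ consistent with $t$,*

$$F[V\setminus T](x)=\begin{cases}P_t(x)&\text{if }x\text{ contains no }*,\\0&\text{otherwise.}\end{cases} \tag{8}$$

An *enlarged model* is a signed model on $G$ in which the hidden domains are arbitrary finite sets and each $v\in L$ has finitely many new states. Its *merged tables* are obtained from (1) by pooling the new states of each variable into $*$.

**Lemma 3** *For every formal system there is an enlarged model whose merged table under each $t$ is $F[V\setminus T]$.*

**Lemma 4** *Assume the hypotheses of Theorem 1(ii). If the merged tables of an enlarged model equal the right side of (8), then every polynomial of degree at most $k$ in $\ker(\Psi)$ vanishes at $P$.*

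The proofs are in the Appendix. Applying the three lemmas in order proves Theorem 1(ii). ∎

Lemma 3 is related to the perturbation argument of [Evans, 2018] and to the signed realizations of [Al-Safi and Short, 2013]. Lemma 4 uses a symmetric extension of the kind familiar from representation stability [Church *et al.*, 2015]. It also uses the principle, known from secant varieties [Landsberg and Manivel, 2004], that equations of low degree cannot count hidden states.

## 4 When Bounded Degree Is Enough

In this section the experiments are randomized. That is, we fix a family $\mathcal T$ of subsets of $V$ and take

$$\boldsymbol P_{intv}=\{P_t: T\in\mathcal T,\ t\in Dm(T)\}. \tag{9}$$

Observational data correspond to $\mathcal T=\{\emptyset\}$. A variable is *untreated* if it lies in no member of $\mathcal T$. We call the $\emptyset$-derivable sets *reachable*.

### 4.1 A Graphical Condition

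Let $C$ be connected, and call its largest vertex $y$ its *top*. For a sink $v\ne y$ of $C$, let $C-v$ be the c-component of $y$ in $C\setminus v$. We call $C\to C-v$ a *move at $v$*. It is an *$L$-move* if some $L$-derivation ends in $C$ and can be continued by summing out $v$.

Let $D$ be reachable and connected, and let $W\subseteq V\setminus D^+$. Define an undirected graph $H_L(D,W)$ as follows.

- Its nodes are the $L$-derivable connected sets that can be reduced to $D$ by zero or more moves at vertices outside $W$.
- Two nodes are adjacent if an $L$-move at a vertex outside $W$ takes one to the other.

Each node provides a way of computing $Q[D]$ without summing over $W$. The model requires the results to agree and to be independent of $x_W$. The next definition asks that $L$-moves account for both requirements.

**Definition 3** The set $L$ is *harmless* if, for every reachable connected $D$,

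1. $H_L(D,\emptyset)$ is connected, and
2. for every nonempty $W\subseteq V\setminus D^+$, each component of $H_L(D,W)$ has a node $C$ with $W\not\subseteq C^+$.

This condition depends only on $G$, $\mathcal T$ and $L$.

**Theorem 2** *For the experiments (9) and any domain sizes $d_v\ge2$, we have $\mathcal N_L=\mathcal N_\emptyset$ if and only if $L$ is harmless.*

The proof is in the Appendix.

### 4.2 The Degree of a Causal Model

**Theorem 3** *Consider a semi-Markovian network with unrestricted hidden domains and the experiments (9).*

*(i) If $L$ is harmless, then $\delta\le\kappa_L$.*

*(ii) If $L$ consists of untreated variables and is not harmless, then $\delta>\frac12\min_{v\in L}d_v$.*

*(iii) Let $v$ be untreated, and let $d_v$ grow with the other observed domains fixed. Then $\delta$ is bounded if $\{v\}$ is harmless. Otherwise it lies between two positive constant multiples of $d_v$.*

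*(iv) For observational data, suppose that some set is not harmless, and put*

$$b=\max_{L\text{ not harmless}}\ \min_{v\in L}d_v.$$

*Then $b/2<\delta\le(n+1)3^nb^n$. If every set is harmless, then $\delta\le(n+1)3^n$.*

*Proof.* The positive solutions of $I_\infty$ form $\mathcal N_\emptyset$, so (i) follows from Theorems 1(i) and 2.

The empty set is harmless by Theorem 2. For (ii), put $k=\lfloor\frac12\min_{v\in L}d_v\rfloor$ and apply Theorem 1(ii) with $k+1$ states for each hidden variable. All members of $I_\infty$ of degree at most $k$ vanish on $\mathcal N_L$, which strictly contains $\mathcal N_\emptyset$. Hence $\delta\ge k+1$.

Part (iii) follows from (i), (ii) and the bound $\delta\le\kappa_\emptyset$. In (iv), the lower bound is (ii). The set $\{v:d_v>b\}$ is harmless by the definition of $b$, which gives the upper bound. The last claim is (i) with $L=V$. ∎

To illustrate the theorem, we return to Figure 1 with observational data. In both networks the only move is $\{2,5\}\to\{5\}$. If it is an $L$-move, then every node of every $H_L(D,W)$ is joined to $D$, and $L$ is harmless. If it is not, then $\{2,5\}$ is an isolated node of $H_L(\{5\},\{1\})$ and violates condition 2.

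The move is an $L$-move whenever $2\notin L$. If $2\in L$, vertex 3 must be summed out first. This requires dividing out vertex 4, whose child 5 is still present.

- In network (a), this is possible exactly when $3\notin L$. Thus $\delta$ lies between absolute constant multiples of $\min(d_2,d_3)$.
- In network (b), dividing out 4 also divides out 3. Thus $\delta$ is of order $d_2$, even when every other observed variable is binary.
- If an experiment that randomizes $V_4$ is added to either network, vertex 3 can be summed out at once. Then $\delta$ is bounded for all domain sizes.

So a hidden common cause of two binary variables can raise the degree from constant to linear, and one randomized experiment can bring it back.

These results also apply to test statistics. Under the hypotheses of Theorem 1(ii), suppose that a statistic based on $k$ independent observations has mean zero throughout the model. Then it has mean zero throughout $\mathcal N_L$. Conversely, each polynomial obtained from (7) has an unbiased estimator based on $\kappa_L$ observations from each distribution that it involves.

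## 5 Conclusion and Future Work

We characterized, on positive distributions, the constraints whose degree stays bounded as the hidden domains and a given set of observed domains grow through spare states. For observational data and randomized experiments, a graphical condition decides whether these constraints imply all the others.

Several questions remain open. Our upper bounds concern equations that define the positive part of the model, and they do not bound the degrees of generators of $\ker(\Psi)$. The completeness theorem does not cover small hidden domains, or a large variable all of whose states are treatment values. We have not determined the exact growth of $\delta$ between the bounds of Theorem 3(iv), or the computational complexity of checking Definition 3.

## Appendix: Proofs

### A.1 Proof of Lemma 2

Let $\theta$ be a witness for $P$. Call a pair $(S,x)$ *derived* if $x$ has no $*$ on $S^+$ and agrees on $T\cap S^+$ with an intervention $t$ from which some $L$-derivation reaches $S$.

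**Construction.** We define $F[S]$ by induction on $|S|$, starting with $F[\emptyset]=1$. Let $B$ be the set of sinks of $S$ with value $*$, and let $Z$ be the set of sinks of $S$ outside $L$.

(a) If $S$ is not $x$-connected, define $F[S](x)$ by (F2).

(b) Suppose that $S$ is $x$-connected and $B=\emptyset$. Put $F[S](x)=\theta_S(x)$ if $(S,x)$ is derived. Otherwise put

$$F[S](x)=\sum_{\emptyset\ne J\subseteq Z}\frac{(-1)^{|J|+1}}{d_J}\,F[S\setminus J](x), \tag{10}$$

which is zero if $Z=\emptyset$.

(c) If $S$ is $x$-connected and $B\ne\emptyset$, put

$$F[S](x)=\sum_{J\subseteq B}(-1)^{|J|}\sum_{z\in Dm(J)}F[(S\setminus B)\cup J](x^z), \tag{11}$$

where $x^z$ is $x$ with $x_J$ replaced by $z$. The terms with $J=B$ are given by (b).

Properties (F1) and (F2) hold by construction. If $(S,x)$ is derived, then so is $(C,x)$ for each c-component $C$ of $S$. Hence

$$F[S](x)=\Theta[S](x)\quad\text{for every derived pair.} \tag{12}$$

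**Property (F3).** Assume (F3) for sets smaller than $S$. In case (a), only the $x$-component containing a given sink depends on the value of that sink, so (F3) follows by induction. Now let $S$ be $x$-connected.

For $v\in B$, split (11) according to whether $v\in J$. The terms with $v\notin J$ add up to $F[S\setminus v](x)$, by repeated use of (F3) for smaller sets. Therefore

$$F[S](x)=F[S\setminus v](x)-\sum_{z\in Dm(v)}F[S](x^z). \tag{13}$$

This is (F3) for the sinks in $L$.

Next let $s\in Z$. Whether $(S,x)$ is derived does not depend on $x_s$. If it is derived, the derivation can be continued by summing out $s$, and (F3) follows from (5) and (12). If (10) applies, sum it over $x_s$. The terms for $J$ and $J\cup\{s\}$ cancel whenever $s\notin J\ne\emptyset$, and the remaining term is $F[S\setminus s]$. In case (c), sum (13) over $x_s$ and use induction on $|B|$. The result is

$$F[S\setminus\{v,s\}](x)-\sum_{z\in Dm(v)}F[S\setminus s](x^z)=F[S\setminus s](x).$$

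**Equation (8).** The first case of (8) is (12). The second is the case $S=V\setminus T$ of the following claim.

*Claim.* Let an $L$-derivation from $t$ end in $S$, and let $x$ be consistent with $t$. Suppose that $\Gamma=\{v\in S^+:x_v=*\}$ is nonempty and consists of clean members of $S$. Then $F[S](x)=0$.

We use induction on $|S|+|\Gamma|$.

In case (a), choose an $x$-component $K$ that meets $\Gamma$. It is a union of c-components of $S$, so we can divide out the others. A vertex of $\Gamma$ has all its children in $S$ inside its own $x$-component. Hence $\Gamma\cap K^+=\Gamma\cap K$, and these vertices remain clean. By induction the factor $F[K](x)$ is zero.

In case (b), formula (10) applies, because $\Gamma\ne\emptyset$. Each $S\setminus J$ is reached by allowed sum steps and has the same set $\Gamma$. So every term is zero.

In case (c), take $v\in B$. It is clean, so $S\to S\setminus v$ is an allowed sum step. If $\Gamma\ne\{v\}$, all terms on the right of (13) vanish by induction. If $\Gamma=\{v\}$, all of them are given by (12), and they cancel by (5). ∎

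### A.2 Proof of Lemma 3

**Cumulants.** Define functions $h_K$, for nonempty $K\subseteq V$, recursively by the usual cumulant expansion

$$F[S]=\sum_{\text{partitions }\lambda\text{ of }S}\ \prod_{K\in\lambda}h_K. \tag{14}$$

Then $h_K$ depends only on $x_{K^+}$, and $h_{\{v\}}=F[\{v\}]$ sums to one over $x_v$. Two further properties follow by induction on $|K|$.

First, $h_K(x)=0$ unless $K$ is $x$-connected. Suppose that $K$ splits into nonempty sets $K_1,K_2$ with no $x$-link between them. In (14) for $K$, each proper block meeting both sets contributes zero. The partitions with no block meeting both sets add up to $F[K_1]F[K_2]=F[K]$. So $h_K(x)=0$.

Second, if $|K|\ge2$ and $v$ is a sink of $K$, then $\sum_{x_v}h_K=0$. To see this, sum (14) for $K$ over $x_v$. Only the block containing $v$ depends on $x_v$. The partitions in which $v$ is a singleton give $F[K\setminus v]$, which equals the left side. The other proper partitions give zero by induction.

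Let $|K|\ge2$. By the second property,

$$h_K(x)=\sum_z h_K(z)\prod_{v\in K}a_{K,z,v}(x), \tag{15}$$

where $z$ ranges over the points of $Dm^*(K^+)$ with $z_v\ne1$ at every sink of $K$, and

$$a_{K,z,v}(x)=\mathbf 1[x_{pa(v)}=z_{pa(v)}]\,\big(\mathbf 1[x_v=z_v]-\mathbf 1[x_v=z'_v]\big).$$

Here $z'_v=1$ for a sink, and $z'_v$ is any state other than $z_v$ for a non-sink. In the product, a child of each non-sink $v$ forces $x_v=z_v$. Thus both sides of (15) have zero sum over each sink, and they agree when no sink has value 1. This proves (15).

Call $\tau=(K,z)$ a *term* if $h_K(z)\ne0$, and absorb this coefficient into one of the factors $a_{\tau,v}$.

**The model.** For each term $(K,z)$, choose a spanning tree of $z$-links on $K$. Give each edge $e$ of each tree its own sign $s_e$ and an *owner*. The owner is a common hidden parent of the endpoints if there is one. Otherwise the edge is an arrow $v\to w$ with $z_v=*$, and the owner is $v$.

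The states of a hidden variable are the $\pm1$ assignments to the signs that it owns, with the uniform distribution. The new states of $v\in L$ are the $2^{m_v}$ assignments to the $m_v$ signs that it owns. When $v$ is in an original state, we read its signs as 0. Define

$$q_v=\omega_v\Big(h_{\{v\}}(x)+\sum_{\tau=(K,z):\,v\in K}a_{\tau,v}(x)\prod_{e\ni v}s_e\Big). \tag{16}$$

The product is over the edges at $v$ in the tree of $\tau$, and $x$ denotes the merged states. The factor $\omega_v$ is $2^{-m_v}$ on new states and 1 on original states.

Every sign in (16) is owned by $v$ or by one of its parents, so $q_v$ has the permitted arguments. It also sums to one over the states of $v$. Indeed, a term whose tree has no edge owned by $v$ contributes zero because $a_{\tau,v}$ has zero sum. Any other term contributes zero because it contains a sign owned by $v$.

The merged table for $S=V\setminus T$ is the expectation of the product, over $v\in S$, of the brackets in (16). In this expectation the nonzero signs are independent and uniform. Expand the product. If exactly one endpoint of a tree edge selects the corresponding term, the contribution is zero. Hence a term $(K,z)$ is selected by all of $K$ or by none of it. Where $\prod_{v\in K}a_{\tau,v}$ is nonzero, every observed owner in the tree has value $*$, so each $s_e^2=1$. By (15) and (14), the expectation is $F[S](x)$. ∎

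### A.3 Proof of Lemma 4

**Step 1: symmetric constraints.** Permuting the spare states of a variable preserves $\ker(\Psi)$. Give the polynomials of degree at most $k$ the inner product in which the monomials are orthonormal. Orthogonal projection onto the part of $\ker(\Psi)$ of degree at most $k$ commutes with these permutations, and the projections of the monomials span that part.

A monomial mentions at most $k$ states of each variable. It therefore suffices to treat a polynomial $f\in\ker(\Psi)$ that is invariant, for each $v\in L$, under the permutations of some set $A_v$ of $k$ spare states.

Write $f$ as a sum over ordered tuples of at most $k$ cells, with coefficients that do not depend on the order. Given any new states, let $A'_v$ be $A_v$ together with the new states of $v$. Any such tuple of cells on the enlarged domains can be carried into the original domains by permuting the sets $A'_v$. Give it the coefficient of its image. By the invariance of $f$, this is well defined. We obtain a polynomial $\hat f$ that is invariant under the permutations of each $A'_v$ and reduces to $f$ when all cells containing new states are zero.

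**Step 2: $\hat f$ vanishes on every enlarged model.** For $v\in L$, choose a state $o_v\in Dm(v)\setminus A_v$. For a hidden variable $v$, choose any state $o_v$ and let $A'_v$ be the set of its other states. Given subsets $Z_v\subseteq A'_v$, modify the parameters of each such $v$ by moving the weights of the states in $A'_v\setminus Z_v$ onto $o_v$.

Each cell is an affine function of the indicator vector of any one $Z_v$. Hence the value of $\hat f$ has degree at most $k$ in each of these vectors.

Suppose that $|Z_v|\le k$ for all $v$. By symmetry we may assume $Z_v\subseteq A_v$ for $v\in L$. The new states then have zero weight, and they are not treatment values, so all cells containing them vanish. Each hidden variable uses at most $k+1$ states. Thus the value of $\hat f$ is the value of $f$ at a signed model with the original domains, which is zero.

A polynomial of degree at most $k$ that vanishes at all 0–1 vectors with at most $k$ ones vanishes at all 0–1 vectors. Applying this to one $Z_v$ at a time gives the value zero when every $Z_v=A'_v$, that is, at the given model.

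**Step 3: splitting the new states.** Take the enlarged model in the statement. Replace each new state by $M$ copies, each with $1/M$ of its weight, and let the children treat the copies alike. By Step 2, $\hat f$ vanishes on this model for every $M$.

The coefficient of a tuple of cells in $\hat f$ is determined by two things, independently of $M$. One is the tuple with its new states replaced by $*$. The other is, for each variable, the partition of the occurrences of its new states according to equality.

By inclusion–exclusion over these partitions, $\hat f-f$ is a fixed linear combination of sums of the following form. The occurrences of new states are divided into blocks, and there is at least one block. All occurrences in a block carry the same state, and different blocks range independently over the new states.

A sum with $\beta$ blocks and $\gamma$ occurrences equals $M^{\beta-\gamma}$ times its value for $M=1$. If $\beta=\gamma$, it is a product of merged cells, one of which contains $*$, so it is zero. Otherwise it is $O(1/M)$. Therefore $0=f(P)+O(1/M)$, and $f(P)=0$. ∎

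### A.4 Proof of Theorem 2

Under (9), equation (5) holds for all $x\in Dm(V)$. For $y\in S$, let $C(y,S)$ be the c-component of $y$ in $S\cap[y]$.

**Lemma 5** *(a) If $S$ is $L$-derivable, so is $C(y,S)$. If a further allowed step sums out some $v\in C(y,S)\setminus y$, it changes $C(y,S)$ by an $L$-move at $v$. Every other step that keeps $y$ leaves $C(y,S)$ unchanged.*

*(b) Suppose that $C$ can be reduced to $D$ by moves outside $W$, and that $C\to C-v$ is a move with $v\notin D$. Then $C-v$ can also be reduced to $D$ by moves outside $W$.*

*Proof.* (a) Apply Lemma 1 with $j=y$, and then divide out the other c-components. These last divisions remove no child of a sink $v$ of $S$, so $v$ can still be summed out. A step that removes no member of $C(y,S)$ leaves that set unchanged, and a division that keeps $y$ is such a step.

(b) Let $C=C_0,\ldots,C_r=D$ be the given sequence, with moves at $v_1,\ldots,v_r$ and top $y$. Let $K_i$ be the c-component of $y$ in $C_i\cap(C-v)$. Then $K_0=C-v$ and $K_r=D$. Moreover $K_i=K_{i-1}-v_i$ if $v_i\in K_{i-1}$, and $K_i=K_{i-1}$ otherwise. ∎

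**Sufficiency.** Let $L$ be harmless and let $\theta$ be a witness for $P\in\mathcal N_L$. We redefine $\theta$ on the reachable connected sets that are not $L$-derivable, so that (5) holds for every reachable connected set and each of its sinks. Multiplying by the other c-components then gives (5) for all reachable sets, so $P\in\mathcal N_\emptyset$.

We use induction on the top. Suppose that all tops below $y$ have been treated. For a reachable $S\subseteq[y]$ containing $y$, and a sink $v\ne y$ of $S$, define

$$E_{S,v}\,\varphi=\sum_{x_v}\varphi\,\frac{\Theta[S\setminus y]}{\Theta[S\setminus\{y,v\}]}. \tag{17}$$

By induction this is an average over $x_v$ with positive weights. It does not change when c-components of $S$ that do not contain $v$ are removed. For distinct sinks $v,v'\ne y$,

$$E_{S\setminus v,\,v'}\,E_{S,v}=E_{S\setminus v',\,v}\,E_{S,v'}, \tag{18}$$

since both sides sum over $x_v,x_{v'}$ with weights $\Theta[S\setminus y]/\Theta[S\setminus\{y,v,v'\}]$.

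For an $L$-derivable connected $C$ with top $y$, put $g_C=\theta_C/\Theta[C\setminus y]$. By Lemma 1, $C$ has an $L$-derivation in which $y$ is clean. So (5) gives

$$\sum_{x_y}g_C=1,\qquad\text{and}\qquad E_{C,v}\,g_C=g_{C-v}\ \text{ for each }L\text{-move}. \tag{19}$$

A *route* $\pi$ is a sequence of zero or more moves starting from such a set $C$. Let $g^\pi$ be the result of applying the corresponding operators (17) to $g_C$. It depends only on $x_{C^+}$, and it does not depend on the variables at which moves were made. By Lemma 5(a), each reachable connected set with top $y$ is the end of a route starting at some $C(y,V\setminus T)$.

*Claim.* All routes ending in the same set $D$ give the same function $g_D$, and this function depends only on $x_{D^+}$.

Given the claim, put $\theta_D=g_D\,\Theta[D\setminus y]$. This leaves $\theta$ unchanged on $L$-derivable sets. Equation (5) for a sink $v\ne y$ says that $E_{D,v}g_D=g_{D-v}$, which holds by the claim. For $v=y$, it holds by (19), because the weights in (17) do not involve $x_y$. This completes the induction on the top.

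We prove the claim for $D$, assuming it for all larger sets with top $y$. Fix the value of $x_{D^+}$; routes to $D$ make no moves in $D^+$. Let $\mu$ be the largest value of $g^\pi(x)$ over all routes $\pi$ to $D$ and all values of the other coordinates. For $W\subseteq V\setminus D^+$ and $a\in Dm(W)$, call a route to $D$ *tight* if $g^\pi(x)=\mu$ whenever $x_W=a$. We first establish the following statement.

(†) If two routes to $D$ pass through the same set $C\ne D$ and make no later move in $W$, then both are tight or neither is.

The claim holds for $C$, so only the moves after $C$ matter. We use induction on $|C|$. Let the next moves of the two routes be at $v$ and $v'$. If $v=v'$, then either the two functions coincide or we apply induction at $C-v$.

Let $v\ne v'$. A shortest path of links in $C$ from $y$ to $\{v,v'\}$ shows that, after exchanging names if necessary, $v\in C-v'$. Put $K=(C-v')-v$. By Lemma 5(b), there is a sequence $\rho$ of moves outside $W$ from $K$ to $D$. By induction at $C-v'$, we may replace the second route by $(v',v,\rho)$. There are three cases.

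- If $v'\in C-v$, we may likewise replace the first route by $(v,v',\rho)$. The two functions then agree by (18).
- If $v'\notin C-v$ and $K\ne D$, then $C-v=K$. Both routes pass through $K$, and we apply induction there.
- If $v'\notin C-v$ and $K=D$, the first route ends with its move at $v$. By (18), the second function is an average of the first over $x_{v'}$, with positive weights. The first function is at most $\mu$, and $v'\notin W$. Hence one route is tight exactly when the other is.

This proves (†). We may therefore call a node of $H_L(D,W)$ tight when its routes to $D$ that avoid $W$ are tight. By (19), prefixing an $L$-move to a route does not change its function. So tightness is constant on each component of $H_L(D,W)$.

Choose $W$, $a$ and a tight route with $|W|$ as small as possible. Such a choice exists, since $W=V\setminus D^+$ works at a point where $\mu$ is attained. By minimality, the function of every tight route depends on every variable of $W$. In particular the chosen route avoids $W$, and it starts at a tight node.

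If $W\ne\emptyset$, condition 2 gives a tight node $C$ with $W\not\subseteq C^+$. The functions of its routes do not depend on $W\setminus C^+$, a contradiction. Hence $W=\emptyset$. By condition 1 every node is tight, so every route to $D$ gives the constant $\mu$. As the value of $x_{D^+}$ was arbitrary, the claim follows.

**Necessity.** Suppose that Definition 3 fails for $D$ and $W$, and let $y$ be the top of $D$. If $W\ne\emptyset$, let $\mathcal K$ be a component of $H_L(D,W)$ that violates condition 2. If $W=\emptyset$, let $\mathcal K$ be any one of its two or more components. In both cases $A=D^+\cup W$ is contained in $C^+$ for every $C\in\mathcal K$.

Let $\chi(x)=\prod_{v\in A}\chi_v(x_v)$, where each $\chi_v$ is a nonzero function with zero sum and $|\chi_v|<1$. Define

$$\Theta[S]=\begin{cases}(1+\chi)/d_S&\text{if }y\in S\text{ and }C(y,S)\in\mathcal K,\\1/d_S&\text{otherwise.}\end{cases} \tag{20}$$

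These functions are positive, depend only on $x_{S^+}$, and factor over c-components.

We check (5) for an allowed sum step at $v$. This is immediate if $y\notin S$. Otherwise let $C=C(y,S)$.

- If $v\notin C$, then $C$ is unchanged and $v\notin C^+$, so (5) holds.
- If $v=y$, the sum removes $\chi$, and $\Theta[S\setminus y]$ is uniform.
- If $v\in C\setminus y$ and $v\in A$, the sum removes $\chi$. Also $C-v\notin\mathcal K$, because $v\notin(C-v)^+$.
- If $v\in C\setminus y$ and $v\notin A$, then $C\to C-v$ is an $L$-move outside $W$ by Lemma 5(a). By Lemma 5(b), $C\in\mathcal K$ if and only if $C-v\in\mathcal K$.

Thus (5) holds. Summing out all vertices in decreasing order shows that (4) defines probability distributions, so we obtain a family $P\in\mathcal N_L$.

Suppose that $P$ also had a witness $\theta'$ for $\mathcal N_\emptyset$. By Proposition 1, $\theta'$ agrees with (20) on $L$-derivable sets. The marginals of $P$ on $[y-1]$ are those of the uniform family, so the same proposition shows that $\Theta'[S]=1/d_S$ for every reachable $S\subseteq[y-1]$. Hence the operators (17) formed from $\theta'$ are uniform averages.

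Reduce a node of $\mathcal K$ to $D$ by moves outside $W$. These moves lie outside $A$, so

$$\theta'_D/\Theta'[D\setminus y]=(1+\chi)/d_y.$$

If $W\ne\emptyset$, the right side depends on variables outside $D^+$, which is impossible. If $W=\emptyset$, a node outside $\mathcal K$ gives the different value $1/d_y$ for the same ratio. Therefore $P\notin\mathcal N_\emptyset$. ∎
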